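# Nested Reasoning in Games Is Doubly Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deeply a program must nest its reasoning about an opponent in order to play a zero-sum game well. We consider games in which private hands are dealt, $H$ rounds of public binary moves follow, and a showdown fixes the payoff. Programs explore the game by sampling the hands that each player considers possible. We prove that, for every fixed accuracy, the depth needed in the worst case is $2^{\Theta(H)}$ and the number of samples needed is $2^{2^{\Theta(H)}}$. By comparison, depth $H$ and singly exponential cost suffice when there is no private information. The lower bounds are unconditional and allow adaptive sampling, sample reuse and density evaluation. They follow from a separation between consecutive levels of reasoning: for every $k$, there are games with $O(\log k)$ rounds in which a program of depth $k$ wins with probability $0.99$, while no program of depth $k-1$ can guarantee more than $0.01$. We further give a nested query, with an exact sampler, that attains the upper bounds.

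## 1 INTRODUCTION

Probabilistic programming systems allow one query to sample from the conditional distribution of another (Goodman et al., 2008). A principal use of this facility is to model agents who reason about each other (Stuhlmüller and Goodman, 2014). Rainforth (2018) formalized the resulting ***nested inference*** problems and showed how to estimate them consistently. His motivating example is a poker player who simulates an opponent, who in turn infers the first player's hand. He suggests that further layers could give ever stronger players, and warns that the sampling cost rises exponentially with their number.

Both that work and its successors take the number of layers as given. For example, Syed and Wang (2023) recover the usual Monte Carlo rate at any fixed depth, with constants exponential in the depth. However, the designer of an agent must choose the depth, as must users of cognitive hierarchies (Camerer et al., 2004) and finitely nested interactive POMDPs (Gmytrasiewicz and Doshi, 2005). How many layers does good play require, and could some other use of samples avoid their cost?

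A natural guess is that the depth should be comparable to the length of the game. This is correct when the state is public: sparse sampling then plays near-optimally for $H$ rounds with a recursion of depth $H$ and size $2^{O(H\log H)}$, however many states there are (Kearns et al., 2000, 2002). With private information, sampling guarantees typically involve the number of information sets (Fiegel et al., 2023) or of policies (Becker and Sunberg, 2024). Zhang and Sandholm (2021) propose cutting off search at a finite order of knowledge, and show that order one can be unsafe.

The closest earlier result is that of Gensbittel et al. (2022), who prove that no fixed order of beliefs approximately determines the values of all zero-sum games. Their players report whole sequences of signals, so making order $k$ matter takes on the order of $k$ bits of play. Their examples are thus consistent with the guess above.

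The aim of this work is to show that the guess is wrong by an exponential. We find that the necessary and sufficient depth is $2^{\Theta(H)}$, and that the necessary and sufficient number of samples is $2^{2^{\Theta(H)}}$. This remains so if we only ask a player who could win 99% of the time to win 2% of the time.

Our lower bound borrows the alternating chain of signals from Gensbittel et al. (2022). We authenticate the signals using polynomials, in the manner of Shamir (1979) and Rabin and Ben-Or (1989), and resolve disagreements by bisection, as in the refereed games of Feige and Kilian (1997). Those games capture exponential time using private exchanges with a referee, whereas our moves are public and our conclusion is information-theoretic. The two new ingredients are a deal whose signals cannot be decoded by any small tree of samples, and a system of stakes that lets an honest player win a disagreement over $k$ signals using only $O(\log k)$ bits.

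## 2 BACKGROUND

### 2.1 NESTED INFERENCE

A query defines an unnormalized distribution through its `sample` and `observe` statements. In Anglican, `conditional` normalizes this distribution separately for each input, so that another query can sample from it. Nested Monte Carlo handles such a program by drawing several inner samples for every outer one, and so generates a tree of samples. With $D$ layers of nesting and $N$ samples in total, its mean squared error is $O(N^{-2/(D+2)})$ under smoothness assumptions (Rainforth et al., 2018). When the layers represent players, the nodes of the tree are imagined hands. We will bound the height and size of this tree without assuming anything about how it is grown or used.

### 2.2 GAMES WITH PRIVATE HANDS

An ***$H$-round game*** begins with a deal $(x,y)\sim\mu$ from a product of two disjoint standard Borel spaces. Player P1 sees $x$ and player P2 sees $y$. In each round, P1 and then P2 publicly plays one bit. If $\mathbf m$ is the final sequence of moves, P1 receives a measurable payoff $u(x,y,\mathbf m)\in[0,1]$ and P2 receives $1-u(x,y,\mathbf m)$.

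Let $U(\sigma_1,\sigma_2)$ be P1's expected payoff under randomized strategies $\sigma_1,\sigma_2$. We call $\sigma_1$ *$\varepsilon$-optimal* if

$$
\inf_{\sigma_2}U(\sigma_1,\sigma_2)\ \ge\ V-\varepsilon,\qquad\text{where}\quad V=\sup_{\sigma_1'}\inf_{\sigma_2}U(\sigma_1',\sigma_2).
$$

The ***belief*** of a hand $x$, belonging to either player, is the conditional distribution $\mu(\cdot\mid x)$ of the opposing hand.

A ***plan*** specifies a player's next bit as a function of the opponent's earlier bits. Every strategy is equivalent to drawing a plan given one's hand. The numbers $n_1,n_2$ of plans of the two players satisfy

$$
\log_2 n_1<2^H,\qquad \log_2 n_2<2^{H+1}. \tag{1}
$$

## 3 NESTED REASONING

### 3.1 MOTIVATING EXAMPLE

To evaluate a bet, a poker player draws hands that her opponent might hold. To predict his response with one of them, she draws hands that he would think she might hold, and weights these by how well they explain the bet. To obtain better weights, she can repeat the process from each of the new hands. All her information about the game comes from sampling beliefs and evaluating payoffs or densities. The rest is computation.

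### 3.2 FORMALIZATION

A ***reasoning program*** is a randomized algorithm that plays as P1. It is given $H$ and its hand. At any time during play, it may make

1. a *belief draw*, which samples from the belief of any hand it has already seen; or
2. a *fresh draw*, which samples from either marginal of $\mu$.

It may read the hands it has seen and evaluate $u(x,y,\cdot)$ on any pair of them. In a finite game, it may also evaluate $\mu(x,y)$ on any such pair. These operations are free, as are computation and memory.

Joining each belief draw to the hand it was drawn from gives a forest, whose roots are the program's own hand and the fresh draws. The ***budget*** of a program is a finite hard limit on its number of draws. Its ***depth*** is a hard limit on the height of the forest. Depth therefore counts levels of reasoning about the other player, whatever syntax is used to express them.

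A program is $\varepsilon$-optimal if it plays an $\varepsilon$-optimal strategy in every $H$-round game. Let $D^*(H,\varepsilon)$ and $Q^*(H,\varepsilon)$ be respectively the least depth and the least budget of such a program.

### 3.3 DEPTH AND BUDGET REQUIREMENTS

Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all sufficiently large $H$,*

$$
2^{cH}\le D^*(H,\varepsilon)\le \frac{25\cdot 2^H}{\varepsilon},
\qquad
2^{2^{cH}}\le Q^*(H,\varepsilon)\le \exp\!\left(\frac{15\cdot 2^H}{\varepsilon}\right).
$$

*A single program attains both upper bounds.*

The lower bounds come from a sharper statement, in which one level of reasoning decides the outcome.

**Theorem 2.** *Let $k\ge2$ and $r\ge 8$ be integers, let $\delta=160\cdot2^{-r}$, and let $H\ge112\,r\log_2k$. There is a family $\mathcal G$ of finite $H$-round games with payoffs in $\{0,1\}$ such that:*

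*(a) one program of depth $k$ wins with probability at least $1-\delta$, in every game of $\mathcal G$ and against every opponent;*

*(b) for every program with depth less than $k$ or budget less than $2^k$, there are a game in $\mathcal G$ and an opponent against which it wins with probability at most $\delta$.*

Taking $r=14$ gives $\delta<0.01$. Note that the two alternatives in (b) apply separately. No finite number of samples makes up for the missing level, and no depth makes up for a small budget.

### 3.4 CONSEQUENCES FOR EXISTING APPROACHES

Theorem 2 confirms that the hierarchy of players envisaged by Rainforth (2018) is strict at every level. It also shows that the exponential cost in depth belongs to the decision problem itself. Multilevel estimators, memoization, reweighting samples between queries, and learning by self-play are all subject to the bound, provided that their access to the game is as in Section 3.2 and all their draws are counted.

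The result is a worst-case, black-box one. Our games have very many hands, and the two hands are strongly dependent. We make no claim of hardness for ordinary poker. Nor does the bound cover a program that is given the source code of the deal or a strategy precomputed for the particular game.

## 4 A SHORT GAME THAT REQUIRES DEEP REASONING

The players will hold a chain of polynomials, arranged in $k$ rows. Each player can spot-check claims about the other's polynomials, and a correct claim in one row lets the showdown verify a check in the next. P1 must open by stating the last polynomial. If P2 objects, they bisect the chain to find an accepted claim next to a rejected one.

Plain bisection gives a liar about $\log_2 k$ chances to pass a check. Making every check reliable enough to withstand this would cost $\log k\log\log k$ bits. We instead use cheap checks and confirm them at geometrically spaced times, rewinding on failure as in Schulman (1992). An adversary can force such failures deliberately, so each one puts at stake an amount equal to the progress it can undo.

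### 4.1 THE DEAL

Let $I\ge1$ be the least integer with $2^{I-1}\ge\log_2k$. The ***sites*** are the pairs $(j,i)$ with $0\le j<k$ and $0\le i\le I$, together with $(k,0)$. We call $j$ the *row* and $i$ the *strength*. P1 owns the sites of even strength and P2 those of odd strength.

Each site $(j,i)$ with $j\ge1$ receives the following ***arrows***:

- one from $(j,i-1)$, if $i\ge1$;
- one from whichever of $(j-1,I-1)$ and $(j-1,I)$ belongs to the other player.

Every arrow thus joins sites with different owners and advances by at most one row. No arrow leaves $(k,0)$.

A site $a$ of strength $i$ holds a polynomial $f_a$ of degree at most $2i+7$ over $\mathbb F_{2^{r+i}}$. We identify field elements with bit strings through a fixed $\mathbb F_2$-basis. The ***secret*** of $f_a$ consists of its $2i+6$ coefficients of degree at least two.

At most $i+3$ arrows leave $a$, and each goes to a site of strength at most $i+1$, whose field elements have at most $2(r+i)$ bits. We can therefore assign disjoint blocks of the secret to these arrows, such that the block $\operatorname{pad}_b(f_a)$ for $a\to b$ has the length of a field element at $b$.

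The polynomials in row $0$ are zero. For every other site $b$, draw a polynomial $f_b$ and a field element $d_b$, all uniformly and independently, and set $\tau_b=f_b(d_b)$. The owner of $b$ is dealt $f_b$, and the other player is dealt $(d_b,\tau_b)$. We call the results ***base hands***, and call two base hands *compatible* if they can be dealt together.

The ***face*** of a base hand lists, for each opposing site $b$ outside row $0$, the point $d_b$ and the values

$$
c_{ab}=\tau_b+\operatorname{pad}_b(f_a)\qquad\text{for all arrows }a\to b. \tag{2}
$$

### 4.2 THE PLAY

To ***test*** a site $b$, its owner announces a polynomial $\hat f_b$ of the permitted degree, and the other player then accepts or rejects it. Testing a site again uses no moves and repeats the earlier outcome. Sites in row $0$ count as already accepted, with $\hat f=0$. Each transmitted bit occupies one round, and all other moves are ignored.

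Play opens with a test of $(k,0)$. If P2 accepts, P1 wins. Otherwise we set the global variables $\mathrm{lo}=0$ and $\mathrm{hi}=k$, and run SEARCH($I$).

**Algorithm 1** Bisection with stakes

```
SEARCH(i):
  if i = 0:
    if hi - lo >= 2:
      j <- floor((lo + hi)/2);  test (j,0)
      if accepted then lo <- j else hi <- j
  else:
    saved <- lo                    (local to this call)
    SEARCH(i-1);  SEARCH(i-1)
    test (lo,i)
    if rejected:
      record the dispute (lo,i-1) -> (lo,i), with stake 2^i
      hi <- lo;  lo <- saved
```

If $\mathrm{hi}=\mathrm{lo}+1$ at the end, we record one final dispute with stake $2^I$. It lies on the arrow from row $\mathrm{lo}$ into the rejected site of row $\mathrm{hi}$.

At the showdown, the stake of a dispute $a\to b$ goes to the owner of $b$ if

$$
\hat f_b(d_b)=c_{ab}+\operatorname{pad}_b(\hat f_a), \tag{3}
$$

and otherwise to the other player. Whoever collects more wins, with ties going to P2. Note that the payoff depends on the hands only through their faces.

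An ***honest*** player announces her true polynomials, accepts $\hat f_b$ exactly when $\hat f_b(d_b)=\tau_b$, and plays $0$ on ignored moves.

**Lemma 1.** *The game is well defined and needs at most $112\,r\log_2k$ rounds. If the opening is rejected, the total stake is at least $2^{I-1}$. Every dispute leads from an accepted site to a rejected one. A site of strength $i$ is the tail of at most one dispute, whose stake is at most $2^{i+1}$.*

**Lemma 2.** *Suppose that one player is honest and the other is arbitrary. The probability that the opening is rejected and the honest player loses is at most $144\cdot2^{-r}$. If P2 is honest, the probability that the opening is false and accepted is at most $7\cdot2^{-r}$.*

Against an honest opponent, then, P1 must get the opening right. The next lemma shows that this takes a large tree.

**Lemma 3.** *Suppose that a program plays against an honest P2 and observes only the faces of base hands, including its own. If its depth is less than $k$ or its budget is less than $2^k$, its opening is true with probability at most $2^{-6r}$.*

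### 4.3 NAMING THE HANDS

A program can read its hands and evaluate $\mu$, so we must ensure that these operations reveal nothing beyond faces.

Fix integers $R$ and $M$. Replace each base hand by $M$ copies. For every compatible pair of base hands, choose $R$ independent uniform perfect matchings between their copies. Name each copy by its owner, its face and an independent uniform serial number in $[0,1]$. These names are the hands of a new game. To deal, choose a compatible pair, one of its $R$ matchings, and an edge of that matching, each uniformly. Payoffs are computed from faces as before.

Let $\mathcal G$ contain every game with distinct serial numbers that can arise in this way, for any $R$ and $M$. In each of them, given a copy of $x$, the opposing base hand has the same law as it has given $x$ in the base game. The choice of copy thus acts as private randomness against an honest opponent, and Lemma 2 holds throughout $\mathcal G$.

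**Lemma 4.** *For every program with depth less than $k$ or budget less than $2^k$, there is a game in $\mathcal G$ in which its opening against an honest P2 is true with probability at most $2^{-6r}+2^{-r}$.*

## 5 A MATCHING NESTED QUERY

We now turn to the upper bounds. Let $x$ be a hand of either player. Write $w(x,y,p,o)\in[0,1]$ for that player's payoff when she uses plan $p$ against hand $y$ and plan $o$. The following schematic query picks a plan and conditions on its beating a Poisson number of imagined opponents of lower level.

```clojure
(defquery player [x t]
 (let [p (sample (uniform-plan x))]
  (map (fn [s]
        (let [y (sample (belief x))
              o (sample ((conditional player) y s))]
         (observe (flip (w x y p o)) true)))
       (poisson-times t))   ; unit-rate process on [0,t]
  p))
```

By the product formula for a Poisson process, its conditional distributions are characterized by

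$$
\pi_t(p\mid x)\propto\exp\int_0^t q_s(p\mid x)\,ds,\qquad
q_s(p\mid x)=\mathbb E\,[w(x,y,p,o)], \tag{4}
$$

where $y\sim\mu(\cdot\mid x)$ and $o\sim\pi_s(\cdot\mid y)$. This is the exponential weights rule in continuous time (Freund and Schapire, 1999; Sorin, 2009).

Although the query uses soft conditioning, we can sample from it exactly without estimating any normalizing constant. To do so, we combine the proportional imitation rule of Schlag (1998) with a branching representation of the kind introduced by Wild (1951).

**Algorithm 2** Exact sampling of the nested query

```
PLAY(x,t):
  s <- t - Exponential(1)
  if s < 0: return a uniform plan
  p <- PLAY(x,s);  p' <- PLAY(x,s)
  y ~ belief of x;  o <- PLAY(y,s)
  with probability max(0, w(x,y,p',o) - w(x,y,p,o)) return p'
  otherwise return p
```

**Theorem 3.** *PLAY$(x,t)$ terminates almost surely, and its output laws form the unique solution of (4). Let $T=5\cdot2^H/\varepsilon$. Draw $t$ uniformly from $[0,T]$ and follow the plan PLAY$(x,t)$, substituting an arbitrary plan if the computation would exceed $e^{3T}$ draws or depth $5T$. This program is $\varepsilon$-optimal.*

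## 6 CONCLUSIONS

We have shown that near-optimal play in zero-sum games with private hands requires, in the worst case, reasoning that is exponentially deep and doubly exponentially costly in the number of rounds. A short nested query achieves these orders of growth. Our bounds leave open the constant in $\log D^*=\Theta(H)$. They also show that a substantially cheaper method with guarantees must use some structure of the game beyond its length and the ability to sample from it.

## A PROOFS

### Proof of Lemma 1

Every test made by SEARCH is in a row below the current $\mathrm{hi}$, and a rejection immediately lowers $\mathrm{hi}$ to that row. The variable $\mathrm{hi}$ changes in no other way. Hence each row suffers at most one rejection, and row $\mathrm{hi}$ has exactly one rejected site.

Let $\Phi=\lceil\log_2(\mathrm{hi}-\mathrm{lo})\rceil$. Suppose that SEARCH($i$) is called with $\mathrm{lo}<\mathrm{hi}$ and with $(\mathrm{lo},0),\dots,(\mathrm{lo},i)$ accepted. We claim that on return

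1. these two conditions hold again;
2. the interval $[\mathrm{lo},\mathrm{hi}]$ is contained in the initial one;
3. either $\Phi=0$, or the decrease in $\Phi$ plus the stake recorded during the call is at least $2^i$.

For $i=0$, either $\Phi=0$ already or bisection reduces it by at least one, and the claim follows.

For $i\ge1$, the induction hypothesis applies to both recursive calls in turn. Afterwards, $(\mathrm{lo},0),\dots,(\mathrm{lo},i-1)$ are accepted. If $(\mathrm{lo},i)$ is also accepted, then 1 and 2 hold. If moreover $\Phi>0$, then $\Phi$ was positive after both calls, and adding their inequalities gives 3. If $(\mathrm{lo},i)$ is rejected, then $\mathrm{lo}>\mathrm{saved}$, since $(\mathrm{saved},i)$ was accepted earlier. The update therefore satisfies 1 and 2, and its stake $2^i$ gives 3. This proves the claim.

It follows that every dispute, including the final one, leads from an accepted site to a rejected one. Initially $\Phi\le2^{I-1}$. If $\Phi=0$ at the end, the final dispute has stake $2^I$. Otherwise 3 shows that the total stake is at least $2^I-2^{I-1}$.

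Each row contains at most one of the disputes recorded by SEARCH, and such a row is thereafter at least $\mathrm{hi}$. The final dispute has its tail in row $\mathrm{lo}<\mathrm{hi}$. The tails are therefore distinct. The stake bound holds by definition for disputes recorded by SEARCH, and holds for the final one because its tail has strength at least $I-1$.

There are $2^{I-i}$ calls to SEARCH($i$). Each makes at most one test of its own, using at most $(2i+8)(r+i)+1$ bits. Including the opening, the number of bits is at most

$$
8r+1+2^I\sum_{i\ge0}2^{-i}\big[(2i+8)(r+i)+1\big]
=8r+1+(20r+30)2^I\le28\,r\,2^I .
$$

Finally, $2^I\le4\log_2k$. ∎

### Proof of Lemma 2

Condition on all the polynomials, the arbitrary player's hand, and that player's private randomness. The points $d_a$ at the arbitrary player's sites remain independent and uniform. The honest player's moves depend on such a point only once its site has been tested. Hence $d_a$ is still uniform, given the preceding play, when $\hat f_a$ is announced.

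If $a$ has strength $i$ and $\hat f_a\ne f_a$, the two polynomials agree on at most $2i+7$ points. The conditional probability of a false announcement being accepted is thus at most

$$
\eta_i=(2i+7)\,2^{-r-i},\qquad\text{and}\qquad\sum_{i\ge0}\eta_i=18\cdot2^{-r}.
$$

The case $i=0$ gives the assertion about the opening.

Now consider a dispute $a\to b$ with $\hat f_a=f_a$. By (2), and since the characteristic is two, the right side of (3) equals $\tau_b$. If the honest player owns $b$, then (3) holds and she collects the stake. Otherwise she rejected $\hat f_b$, so (3) fails and she again collects it.

She can therefore lose a dispute only if its tail was falsely announced and accepted. Let $L$ be the total stake that she loses. By Lemma 1,

$$
\mathbb E[L]\le\sum_{i=0}^I2^{I-i}\,\eta_i\,2^{i+1}\le 2^{I+1}\cdot18\cdot2^{-r}.
$$

Losing the game after a rejected opening requires $L$ to be at least half the total stake, so that $L\ge2^{I-2}$. Markov's inequality bounds the probability of this by $144\cdot2^{-r}$. ∎

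### Proof of Lemma 3

P2 plays only zeros while the opening is announced, so her moves reveal nothing. Condition on the program's randomness and on the forest and faces that it has observed by the end of this announcement. We use a subscript $v$ for the variables of the hand at node $v$.

**The posterior.** Each marginal of the deal is uniform. Each belief is uniform on the compatible hands, whose number depends only on the player. The program's choices depend only on its randomness and on faces. All assignments of hands consistent with our conditioning are therefore equally likely.

Consequently, the hidden variables $(f_{v,a},\tau_{v,b})$, for sites outside row $0$, are uniform on the solutions of the following affine system over $\mathbb F_2$:

$$
f_{v,b}(d_{v',b})+\tau_{v',b}=0
\quad\text{for each edge }\{v,v'\}\text{ and each site }b\text{ of }v\text{ outside row }0, \tag{5}
$$

$$
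\tau_{v,b}+\operatorname{pad}_b(f_{v,a})=c_{v,ab}
\quad\text{for each node }v\text{ and each arrow }a\to b\text{ with }a\text{ owned by }v. \tag{6}
$$

Let $v_0$ be the program's own hand. We show that the secret of $f_{v_0,(k,0)}$ is uniform. As this secret has $6r$ bits, the lemma follows.

**A linear dependence.** Suppose it is not uniform. Then some nonzero $\mathbb F_2$-linear functional $\phi$ of this secret is constant on the solution set. Hence, identically in the hidden variables, $\phi$ is a sum of linear functionals of the left sides of (5) and (6).

Write the functional applied to equation (5), for edge $e$ and site $b$, as $z\mapsto\operatorname{Tr}(\alpha_{e,b}z)$, where $\operatorname{Tr}$ is the field trace to $\mathbb F_2$. Say that $e$ *carries* $b$ if $\alpha_{e,b}\ne0$. We need two facts.

*Fact 1. If $v$ owns $b$, the number of edges at $v$ carrying $b$ is not one. If this number is at most two, the equations (5) make zero total contribution to the variables $f_{v,b}$.*

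For an edge $e=\{v,v'\}$, put $d_e=d_{v',b}$. The equations (5) contribute the functional $z\mapsto\operatorname{Tr}(z\sum_e\alpha_{e,b}d_e^{\,n})$ to the coefficient of degree $n$ of $f_{v,b}$. The coefficients of degrees $0$ and $1$ appear neither in (6) nor in $\phi$, so

$$
\sum_{e\ni v}\alpha_{e,b}=0,\qquad\sum_{e\ni v}\alpha_{e,b}\,d_e=0 .
$$

This rules out a single carrying edge. With exactly two, it forces their values of $\alpha$ to agree and then their points to agree, so their contributions cancel in every degree.

*Fact 2. Suppose that $v$ does not own $b$, that $b$ is in row at least two, and that exactly one edge at $v$ carries $b$. Then, for some arrow $a\to b$, at least three edges at $v$ carry $a$.*

The single edge contributes a nonzero functional of $\tau_{v,b}$, which must cancel. Thus equation (6) at $v$ is used with a nonzero functional for some arrow $a\to b$. The site $a$ is outside row $0$, so $\operatorname{pad}_b(f_{v,a})$ is a block of variables. This block appears in no other equation (6), because pads are disjoint. It does not appear in $\phi$, because no arrow leaves $(k,0)$. It must therefore be cancelled by equations (5), and Fact 1 gives the conclusion.

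**Counting nodes.** Consider the tree rooted at $v_0$. We claim that, if the edge from $v$ to its parent carries a site $b$ in row at least $j\ge1$, then the subtree at $v$ has at least $2^{j-1}$ nodes and height at least $j-1$.

We use induction on the size of the subtree. The case $j=1$ is trivial, so let $j\ge2$. If an edge from $v$ to a child also carries $b$, apply the hypothesis to that child. Otherwise exactly one edge at $v$ carries $b$. By Fact 1, $v$ does not own $b$. By Fact 2, at least two edges from $v$ to children carry a site in row at least $j-1$. Their subtrees are disjoint, and each has at least $2^{j-2}$ nodes and height at least $j-2$. This proves the claim.

Finally, $f_{v_0,(k,0)}$ appears in no equation (6), while $\phi\neq0$. By Fact 1, at least three edges at $v_0$ carry $(k,0)$. The program has therefore made at least $3\cdot2^{k-1}$ draws and reached depth at least $k$. This contradicts either hypothesis of the lemma. ∎

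### Proof of Lemma 4

Let $Q$ be the budget, and run the program on the random game of Section 4.3. We compare this with an ideal experiment on base hands. In the ideal experiment, every hand drawn receives a new uniform serial number. An evaluation of $\mu$ returns $1/(CRM)$ on an edge of the forest and $0$ on any other pair, where $C$ is the number of compatible pairs. These answers, and all payoffs, can be simulated from the faces and the forest. Lemma 3 therefore applies to the ideal experiment.

In the real experiment, a belief draw selects a uniform compatible base hand and a uniform index in $\{1,\dots,R\}$, and then follows the corresponding matching. We expose a serial number only when its copy is first seen. After each draw, we also expose all matching edges between seen copies. The two experiments can be coupled to agree until one of the following occurs.

- An index is selected for a second time. This has total probability at most $Q^2/R$.
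- A fresh draw returns a seen copy. This has probability at most $Q/M$ per draw.
- A new copy is joined to a seen copy by an edge other than the one just followed.

Before any of these events, a belief draw with an unused index necessarily returns an unseen copy. By symmetry, each unexposed partner of a seen copy is uniform over the unseen copies of the relevant base hand. The third event thus has probability at most $RQ/(M-Q)$ per draw.

Choosing $R$ large and then $M$ large makes the total probability of disagreement at most $2^{-r}$. Averaged over the random game, the opening is then true with probability at most $2^{-6r}+2^{-r}$. Some game in $\mathcal G$ satisfies the same bound. ∎

### Proof of Theorem 2

By Lemma 1, the games fit into $H$ rounds, with any surplus rounds ignored.

For (b), take the game supplied by Lemma 4 and let P2 be honest. P1 can win only if her opening is true, or it is false and accepted, or it is rejected and P2 loses. By Lemmas 2 and 4, the total probability is at most

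$$
2^{-6r}+(1+7+144)\,2^{-r}\le\delta .
$$

For (a), we define a recursion that recovers the polynomials of any hand $v$ in rows up to $j$, using depth $j$. Nothing is needed for $j=0$. For $j\ge1$, draw $B$ hands $v'$ from the belief of $v$ and recover their polynomials in rows up to $j-1$. Every site $b$ of $v$ in rows $1,\dots,j$ receives an arrow from an opposing site in the previous row. Equation (2) and the face of $v'$ therefore yield $\tau_{v',b}=f_{v,b}(d_{v',b})$. We recover $f_{v,b}$ from these values by interpolation.

Each field has more elements than the degree of its polynomials. Interpolation thus succeeds if, at every site, all field elements occur among the $B$ independent uniform points. The probability that this fails in a given call decays exponentially in $B$, while there are at most $kB^k$ calls with $j\geq1$. Hence some $B$, depending only on $k$ and $r$, makes the overall failure probability at most $2^{-r}$.

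With depth $k$, P1 thereby learns all her polynomials. She then obtains her values $\tau_b$ from (2) and plays honestly. By Lemma 2, she wins with probability at least $1-145\cdot2^{-r}\ge1-\delta$. ∎

### Proof of Theorem 3

**Cost.** Read backwards in time, the calls form a branching process in which each particle splits into three at rate one. This process does not explode. Each split makes one belief draw, so the expected number of draws is $\int_0^te^{2s}ds\le e^{2t}/2$.

Let $m_d(t)$ be the expected number of draws at depth $d\ge1$, and put $m_0=1$. Conditioning on the first split gives

$$
m_d(t)=\int_0^te^{-(t-s)}\big[2m_d(s)+m_{d-1}(s)\big]ds .
$$

Thus $m_d'=m_d+m_{d-1}$ and $m_d(0)=0$, and induction gives $m_d(t)\le e^tt^d/d!$. For $t\le T$ and $d=\lceil5T\rceil$, this is at most $e^T(e/5)^{5T}\le e^{-2T}$. By Markov's inequality, the probability of exceeding either limit is at most

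$$
e^{-T}/2+e^{-2T}\le1/T\le\varepsilon/2 .
$$

**Distribution.** Let $\pi_t(\cdot\mid x)$ now denote the law of PLAY$(x,t)$. Define $q_t$ from it as in (4), and put $\bar q_t(x)=\sum_p\pi_t(p\mid x)q_t(p\mid x)$.

Suppose that the first split occurs at $s$. Since $\max(0,z)-\max(0,-z)=z$, the net probability moved from plan $p'$ to plan $p$ by the last step is

$$
\pi_s(p\mid x)\,\pi_s(p'\mid x)\,\big[q_s(p\mid x)-q_s(p'\mid x)\big].
$$

Writing $n$ for the player's number of plans, we obtain

$$
\pi_t(p\mid x)=\frac{e^{-t}}{n}+\int_0^te^{-(t-s)}\pi_s(p\mid x)\big[1+q_s(p\mid x)-\bar q_s(x)\big]ds .
$$

In particular, $\pi_t(p\mid x)$ is positive and absolutely continuous in $t$. Differentiating shows that its logarithmic derivative is $q_t(p\mid x)-\bar q_t(x)$ almost everywhere, so

$$
\int_0^t\big[q_s(p\mid x)-\bar q_s(x)\big]ds=\ln\big(n\,\pi_t(p\mid x)\big)\le\ln n . \tag{7}
$$

The equality gives (4).

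For uniqueness, let $\Delta_t$ be the supremum of the $\ell_1$ distance between two solutions, over all hands and all times up to $t$. Normalized exponentiation is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\Delta_t\le2\int_0^t\Delta_s\,ds$. Grönwall's inequality gives $\Delta_t=0$.

**Optimality.** Let $\pi_t^1,\pi_t^2$ be the resulting strategies of the two players, and let $\bar\pi^1,\bar\pi^2$ be their averages over $t\in[0,T]$. Average (7) over the hand and over the plan chosen by any alternative strategy. For all $\sigma_1,\sigma_2$, this gives

$$
\int_0^T\big[U(\sigma_1,\pi_t^2)-U(\pi_t^1,\pi_t^2)\big]dt\le\ln n_1,
$$

$$
\int_0^T\big[U(\pi_t^1,\pi_t^2)-U(\pi_t^1,\sigma_2)\big]dt\le\ln n_2 .
$$

Adding these and using (1),

$$
U(\sigma_1,\bar\pi^2)-U(\bar\pi^1,\sigma_2)\le\frac{3\cdot2^H\ln2}{T}\le\frac\varepsilon2 .
$$

Since $\sup_{\sigma_1}U(\sigma_1,\bar\pi^2)\ge V$, the strategy $\bar\pi^1$ is $\varepsilon/2$-optimal. Enforcing the two limits changes its payoff by at most a further $\varepsilon/2$. ∎

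### Proof of Theorem 1

The upper bounds are given by Theorem 3.

For the lower bounds, choose $r\ge8$ so that $\delta=160\cdot2^{-r}$ satisfies $\varepsilon<1-2\delta$. For $H\geq112r$, apply Theorem 2 with $k=\lfloor2^{H/(112r)}\rfloor$. By (a), every game in $\mathcal G$ has $V\ge1-\delta$, so an $\varepsilon$-optimal program must guarantee more than $\delta$ in each of them. By (b), its depth is at least $k$ and its budget is at least $2^k$. Any $c\in(0,1/(112r))$ therefore works for large $H$. ∎
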